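# A Short Proof of Asymptotic Normality for the Debiased Estimating Equation Method with Many Correlated Weak Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

The debiased estimating equation method (DEEM) of Wang, Zhang and Lin estimates a causal effect from the summary statistics of many weak, correlated genetic instruments. Its main theorem states that a debiased estimating equation has a locally unique root, and that weighted averages of this root and a supplemental estimator are asymptotically normal. We give a short, self-contained proof. The estimating function is a quadratic form whose noise part has mean zero at every parameter value. This fact replaces the derivative calculations and the separate consistency argument of the original proof, and one Gaussian integration by parts supplies the variance bounds and the limit law. The theorem as printed allows arbitrary weights, and we show by example that it is false in that generality. We give a necessary and sufficient condition on the weights for the original regularity conditions to imply normality. Our proof covers every such case.

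*Keywords:* Estimating equations, Mendelian randomization, Quadratic forms, Stein's method, Weak instrumental variables.

## 1 Introduction

Mendelian randomization (MR) treats single nucleotide polymorphisms (SNPs) as instruments for the effect of an exposure on an outcome. Most SNPs are weak instruments and nearby SNPs are correlated, so inference requires a limit theory for many weak, dependent instruments. Wang, Zhang and Lin (2024), hereafter WZL, provide one for their DEEM estimator. This paper simplifies the proof of their main result, Theorem 1, and determines its exact scope.

Limit theory with many instruments is well developed for individual-level data (Bekker, 1994; Han and Phillips, 2006; Newey and Windmeijer, 2009). For summary data, Zhao et al. (2020) analyze the profile score estimator, Ye et al. (2021) analyze the debiased inverse-variance weighted estimator, and Tse (2026) compares the two. These summary-data results assume independent SNPs.

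WZL allow correlated SNPs, singular covariance matrices and estimated nuisance matrices. Theirs is the only earlier proof of the theorem that we know. It locates a root by a sign-change argument, expands the first and second derivatives of the estimating function into five and twelve terms, and evaluates the mean of the first derivative term by term. It also imports variance formulas (Mathai and Provost, 1992), an exact characteristic function (Knight, 1985) and a conditional limit theorem (Bulinski, 2017).

We make three changes. First, we compute none of these derivatives. WZL show that their equation is unbiased at the true effect. When all SNP effects are zero, every parameter value is a true effect, so their calculation is an identity in the parameter and can be differentiated. Existence, uniqueness, rate and linearization of the root then follow together.

Second, one short lemma replaces the three imported results. Its error bound is explicit, so conditioning on the supplemental sample needs no further theory.

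Third, we track the remainders when the two estimators are combined. WZL (Section A5.4) add two remainders, each small relative to its own estimator's error, and treat the sum as small relative to the combined error. This can fail when the leading terms cancel, and the printed statement then fails too (Example 1). We therefore prove it under a condition on the weights, $\Delta_n\to0$, and show that this condition is necessary. It holds automatically in the setting WZL adopt for variance estimation.

Several ingredients are borrowed. The split into signal and noise is standard in the many-instrument literature cited above, where the continuous updating estimator relies on a noise term whose mean does not depend on the parameter. The last step for the root is the usual Taylor argument. The Gaussian lemma is a finite-dimensional case of the method of Stein (1972) and Tikhomirov (1980), in the form developed by Nualart and Ortiz-Latorre (2008) and Nourdin and Peccati (2009).

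Section 2 states the theorem and the two propositions behind it. Section 3 examines the condition on the weights, and Section 4 concludes. The regularity conditions and all proofs are in the Appendix. The proof of the main theorem, in Sections A2.1–A2.3, does not use Section 3.

## 2 Asymptotic Normality of the DEEM Estimator

### 2.1 Set-up

An independent supplemental sample selects $q$ SNPs and provides an estimate $\tilde\gamma$ of their marginal effects $\gamma\in\mathbb R^q$ on the exposure. An exposure sample and an outcome sample, the smaller of size $n$, provide estimates $\hat\gamma$ and $\hat\Gamma$. Conditionally on the supplemental sample,

$$x=\hat\gamma-\gamma\sim N(0,\Sigma_\gamma),\qquad y=\hat\Gamma-\beta_X\gamma\sim N(0,\Sigma_\Gamma),\tag{1}$$

independently, where $\beta_X$ is the causal effect. The covariance matrices may be singular. Write $\xi=(x^{\mathsf T},y^{\mathsf T})^{\mathsf T}$ and $e=y-\beta_Xx$. Their covariance matrices are $\Omega=\operatorname{diag}(\Sigma_\gamma,\Sigma_\Gamma)$ and $\Sigma=\Sigma_\Gamma+\beta_X^2\Sigma_\gamma$.

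The method uses a positive definite working matrix $V$ and covariance estimates $\hat\Sigma_\gamma,\hat\Sigma_\Gamma$, which may depend on all the data. The matrix $V$ approximates a positive definite matrix $V_*$ that is fixed given the supplemental sample. Define diagonal matrices by

$$[D_\gamma]_{jj}=\frac{[V_*^{-1}\Sigma_\gamma]_{jj}}{[V_*^{-1}]_{jj}},\qquad [D_\Gamma]_{jj}=\frac{[V_*^{-1}\Sigma_\Gamma]_{jj}}{[V_*^{-1}]_{jj}},\qquad Q(\beta)=-\beta D_\gamma(D_\Gamma+\beta^2D_\gamma)^{-1}.\tag{2}$$

Define $\hat D_\gamma$, $\hat D_\Gamma$ and $\hat Q(\beta)$ in the same way from $V$, $\hat\Sigma_\gamma$ and $\hat\Sigma_\Gamma$.

We work under Conditions A1–A4 of WZL, restated in Appendix Section A1. In particular, $V^{-1}$, $\hat D_\gamma$ and $\hat D_\Gamma$ have relative error $O_P(n^{-\kappa})$, where $n^{-\kappa}\sqrt q\to0$.

### 2.2 The Root of the Debiased Estimating Equation

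The first estimator $\hat\beta_1$ solves

$$\hat s(\beta):=\{\hat\gamma-\hat Q(\beta)(\hat\Gamma-\beta\hat\gamma)\}^{\mathsf T}V^{-1}(\hat\Gamma-\beta\hat\gamma)=0.\tag{3}$$

The function $\hat s(\beta)$ is a quadratic form in $(\hat\gamma,\hat\Gamma)$. Let $\hat M(\beta)$ be its symmetric $2q\times2q$ matrix. Let $M(\beta)$ be the same matrix with $Q,V_*$ in place of $\hat Q,V$.

**Proposition 1.** *If $D_\gamma$ and $D_\Gamma$ are positive definite, then $\operatorname{tr}\{M(\beta)\Omega\}=0$ for every real $\beta$. Consequently $\operatorname{tr}\{M'(\beta)\Omega\}=0$ for every real $\beta$.*

Thus the noise biases neither the value nor the slope of the estimating function. Both can be read off from the noiseless problem, which leads to the next result.

**Proposition 2.** *Under Conditions A1 and A2 there is a constant $r>0$ such that, with probability tending to one, (3) has exactly one solution $\hat\beta_1$ in $[\beta_X-r,\beta_X+r]$. With $\hat\mu=\gamma^{\mathsf T}V^{-1}\gamma$, it satisfies*

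$$\hat\mu(\hat\beta_1-\beta_X)=\hat s(\beta_X)+O_P(1).$$

Both propositions are proved in Appendix Section A2.2.

### 2.3 The Ensemble Estimator

The supplemental estimator and the ensemble estimator are

$$\hat\beta_2=\frac{\tilde\gamma^{\mathsf T}V^{-1}\hat\Gamma}{\tilde\gamma^{\mathsf T}V^{-1}\hat\gamma},\qquad \hat\beta_{\rm DEEM}=w_1\hat\beta_1+w_2\hat\beta_2,\qquad w_1+w_2=1.$$

The vector $w=(w_1,w_2)^{\mathsf T}$ may depend on $n$ and on the supplemental sample, and need not be bounded. Put $u=x-Q(\beta_X)e$ and

$$s_1=(\gamma+u)^{\mathsf T}V_*^{-1}e,\quad s_2=\tilde\gamma^{\mathsf T}V_*^{-1}e,\quad \mu_1=\gamma^{\mathsf T}V_*^{-1}\gamma,\quad \mu_2=\tilde\gamma^{\mathsf T}V_*^{-1}\gamma.$$

The matrix $\Psi$ of WZL is the covariance matrix of $(s_1/\mu_1,\,s_2/\mu_2)$ given the supplemental sample. Define

$$T_n=\frac{\hat\beta_{\rm DEEM}-\beta_X}{(w^{\mathsf T}\Psi w)^{1/2}},\qquad \Delta_n=n^{-\kappa}\sqrt q\;\frac{\sqrt n\,\|w_1\gamma/\mu_1+w_2\tilde\gamma/\mu_2\|+|w_1|\sqrt q/\mu_1}{(w^{\mathsf T}\Psi w)^{1/2}}.\tag{4}$$

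**Theorem 1.** *Assume Conditions A1–A4. With probability tending to one, (3) has exactly one solution $\hat\beta_1$ within a fixed distance of $\beta_X$. For every sequence of weights,*

$$T_n=Z_n+o_P(1)+O_P(\Delta_n),$$

*where $Z_n\to N(0,1)$ in distribution. In particular, $T_n\to N(0,1)$ in distribution whenever $\Delta_n\to0$ in probability.*

Appendix Section A2.3 contains the proof.

**Remark 1.** The factor $n^{-\kappa}\sqrt q$ in (4) tends to zero by Condition A2. Hence $\Delta_n\to0$ unless the variance $w^{\mathsf T}\Psi w$ degenerates enough to make the fraction in $\Delta_n$ unbounded. The term $O_P(\Delta_n)$ comes entirely from the estimated matrices. If $V_*$, $D_\gamma$ and $D_\Gamma$ are used in their place, the proof gives normality for all weights.

## 3 The Range of Admissible Weights

### 3.1 Sufficient Conditions

**Proposition 3.** *Under Conditions A1–A4, $\Delta_n\to0$ in probability in each of the following cases.*

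*(a) $w=(1,0)^{\mathsf T}$ or $(0,1)^{\mathsf T}$; or the weights are nonnegative and the correlation in $\Psi$ is bounded away from $-1$.*

*(b) The condition number of $\Psi$ is bounded.*

*(c) $\Sigma_\Gamma$ is a multiple of $\Sigma_\gamma$, and $n\|\gamma\|^2/q$ is bounded.*

*(d) $\Sigma_\Gamma$ is a multiple of $\Sigma_\gamma$, and the condition number of $\Sigma_\gamma$ is bounded.*

*In cases (b)–(d) the weights are arbitrary.*

WZL assume (b) when they estimate $\Psi$ and the optimal weights. The proportionality in (c) and (d) holds in the covariance model of their Section A6.1. Case (c) is the weak-instrument regime of that model, and it allows singular covariance matrices.

### 3.2 Necessity

Fix the model, the weights and $\kappa$. Together with Theorem 1, the next result shows that Conditions A1–A4 guarantee $T_n\to N(0,1)$ if and only if $\Delta_n\to0$ in probability.

**Theorem 2.** *Assume Conditions A1(i)–(iii) and A2–A4, and suppose that $\Delta_n$ does not tend to zero in probability. Then there are $V$, $\hat\Sigma_\gamma$ and $\hat\Sigma_\Gamma$ satisfying Condition A1(iv) for which $T_n$ does not converge to $N(0,1)$.*

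The proof uses a matrix $V$ that depends on the sampling errors, as Condition A1(iv) permits. The failure can also occur with a nonrandom $V$, known covariance matrices and equal weights.

**Example 1.** Let $\beta_X=0$, $q=\lceil\log n\rceil$, $\kappa=1/16$ and $w_1=w_2=1/2$. Let $R$ be the identity matrix except that $R_{12}=R_{21}=1-n^{-1/4}$. Take

$$\Sigma_\gamma=\Sigma_\Gamma=\hat\Sigma_\gamma=\hat\Sigma_\Gamma=R/n,\qquad V_*=I/n,\qquad V^{-1}=n\operatorname{diag}(1,1+n^{-\kappa},1,\dots,1),$$

$$\gamma=n^{-3/8}(1,0,0,\dots,0)^{\mathsf T},\qquad \tilde\gamma=n^{-3/8}(1,-2,0,\dots,0)^{\mathsf T}.$$

Conditions A1–A4 hold, but $|T_n|\to\infty$ in probability.

The example uses the fact that the conditions restrict $\tilde\gamma$ only through Condition A3. It is not meant to describe a typical study. The results of this section are proved in Appendix Section A2.4.

## 4 Discussions

The proof rests on two properties of the DEEM estimating function: it is a quadratic form depending smoothly on $\beta$, and its noise part is centered for every $\beta$. It also shows that Condition A4 has two roles. That condition makes the quadratic part of the score asymptotically normal, and it makes the linearization error negligible for all weights.

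The restriction on the weights does not affect the inference procedure of WZL under their own assumptions, which fall under Proposition 3(b). We have not treated their extensions to pleiotropy and to the one-sample design. Both assume a bounded condition number for the analogue of $\Psi$, which excludes the cancellation in Example 1.

# Appendix

## A1 Notations and Regularity Conditions

Norms are Euclidean or spectral. We write $a\lesssim b$ if $a\le Cb$ with probability tending to one for a nonrandom constant $C$, and $a\asymp b$ if also $b\lesssim a$. Limits of random quantities are in probability unless stated otherwise. All quantities may vary with $n$, and $\beta_X$ is bounded.

Expectations and variances are conditional on the supplemental sample. Because the constants are nonrandom, conditional Chebyshev bounds yield unconditional $O_P$ bounds.

**Condition A1.** (i) $\|\Sigma_\gamma\|\asymp\|\Sigma_\Gamma\|\asymp n^{-1}$, and $\operatorname{tr}\Sigma_\gamma,\operatorname{tr}\Sigma_\Gamma\gtrsim q/n$. (ii) The extreme eigenvalues of $V_*$ are $\asymp n^{-1}$. (iii) So are those of $D_\gamma$ and $D_\Gamma$. (iv) For a constant $\kappa>0$,

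$$n\|\hat D_\gamma-D_\gamma\|+n\|\hat D_\Gamma-D_\Gamma\|+n^{-1}\|V^{-1}-V_*^{-1}\|=O_P(n^{-\kappa}).$$

**Condition A2.** $q\to\infty$, $n^{-\kappa}\sqrt q\to0$ and $q\lesssim n\|\gamma\|^2$.

**Condition A3.** (i) $\mu_2^2\gtrsim\mu_1\,\tilde\gamma^{\mathsf T}V_*^{-1}\tilde\gamma>0$. In addition, $\|\Sigma^{1/2}V_*^{-1}v\|^2\gtrsim\|\Sigma\|\,\|V_*^{-1}v\|^2$ for (ii) $v=\tilde\gamma$ and (iii) $v=\gamma$.

**Condition A4.** $\operatorname{tr}H^2\to\infty$, where $H=\Omega^{1/2}M(\beta_X)\Omega^{1/2}$.

These are the conditions of WZL with the same numbers. WZL state Condition A2 through nonrandom bounds on $q$, which imply the form above.

**Normalization.** In the proofs, multiply $\gamma,\hat\gamma,\hat\Gamma$ by $\sqrt n$, and multiply the covariance matrices, their estimates, $V$ and $V_*$ by $n$. Rescale $\tilde\gamma$ so that $\mu_2=\mu_1=:\mu$. None of $\hat s,\hat\beta_1,\hat\beta_2,\hat\mu,\mu_1,\Psi,H$ changes. In the new units put

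$$W=V_*^{-1},\qquad \hat W=V^{-1},\qquad N=\|\gamma\|,\qquad \delta=n^{-\kappa}.$$

Conditions A1 and A2 give

$$\|\Omega\|\lesssim1,\qquad \mu\asymp N^2\gtrsim q\to\infty,\qquad \delta\sqrt q\to0,\qquad \hat\mu/\mu\to1.$$

The Cauchy–Schwarz inequality and Condition A3(i) give $\|\tilde\gamma\|\asymp N$.

## A2 Proofs

### A2.1 A Gaussian Lemma

**Lemma A1.** *Let $\zeta$ be a standard normal vector, $g$ a vector and $A$ a symmetric matrix. Then $L=g^{\mathsf T}\zeta+\zeta^{\mathsf T}A\zeta-\operatorname{tr}A$ has variance $\sigma^2=\|g\|^2+2\operatorname{tr}A^2$. If $\sigma>0$, then for all real $t$,*

$$\big|Ee^{itL/\sigma}-e^{-t^2/2}\big|\le3\|A\|/\sigma.$$

*Proof.* Let $f$ be linear or of the form $f(v)=e^{itv}$. Apply $E\{\zeta_jF(\zeta)\}=E\{\partial_jF(\zeta)\}$ to $F=(g+A\zeta)_jf(L)$ and sum over $j$. This gives

$$E\{Lf(L)\}=E\{Gf'(L)\},\qquad G=(g+A\zeta)^{\mathsf T}(g+2A\zeta).$$

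Taking $f(v)=v$ shows that $\operatorname{var}L=EG=\sigma^2$. The same variance formula applied to $G$ gives

$$\operatorname{var}G=9\|Ag\|^2+8\operatorname{tr}A^4\le9\|A\|^2\sigma^2.$$

Scale so that $\sigma=1$, and let $\varphi(t)=Ee^{itL}$. Taking $f(v)=e^{itv}$ gives

$$|\varphi'(t)+t\varphi(t)|=\big|t\,E\{(G-1)e^{itL}\}\big|\le3\|A\|\,|t|.$$

Multiply by $e^{t^2/2}$ and integrate from zero to obtain $|e^{t^2/2}\varphi(t)-1|\le3\|A\|e^{t^2/2}$. ∎

Since $\xi$ is distributed as $\Omega^{1/2}\zeta$, Chebyshev's inequality gives

$$g^{\mathsf T}\xi+\xi^{\mathsf T}A\xi=\operatorname{tr}(A\Omega)+O_P(\|g\|+\sqrt q\,\|A\|)\tag{5}$$

whenever $g$ and $A$ are fixed given the supplemental sample. In particular $\|\xi\|^2\lesssim q$.

### A2.2 Proofs of the Results in Section 2.2

**Proof of Proposition 1.** Write $Q=Q(\beta)$. Then

$$\operatorname{tr}\{M(\beta)\Omega\}=E\big[\{x-Q(y-\beta x)\}^{\mathsf T}W(y-\beta x)\big]=-\beta\operatorname{tr}(W\Sigma_\gamma)-\operatorname{tr}\{QW(\Sigma_\Gamma+\beta^2\Sigma_\gamma)\}.$$

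As $Q$ is diagonal, only the diagonals of $W\Sigma_\gamma$ and $W\Sigma_\Gamma$ enter. By (2) we may replace $\Sigma_\gamma,\Sigma_\Gamma$ by $D_\gamma,D_\Gamma$. The two terms then cancel, because $(D_\Gamma+\beta^2D_\gamma)Q=-\beta D_\gamma$. Differentiating in $\beta$ gives the second claim. ∎

**Proof of Proposition 2.** The diagonal entries of $Q$ and $\hat Q$ are values of the smooth function $-\beta d_1/(d_2+\beta^2d_1)$. By Condition A1, the arguments $(d_1,d_2)$ lie in a fixed compact box in $(0,\infty)^2$ with probability tending to one. The blocks of $M$ are combinations of $W$, $QW$ and $WQ$ with coefficients polynomial in $\beta$. Hence the derivatives in $\beta$ satisfy, uniformly in $|\beta-\beta_X|\le1$,

$$\|M^{(k)}(\beta)\|\lesssim1,\qquad \|\hat M^{(k)}(\beta)-M^{(k)}(\beta)\|=O_P(\delta),\qquad k=0,1,2.\tag{6}$$

Let $\theta=(\gamma^{\mathsf T},\beta_X\gamma^{\mathsf T})^{\mathsf T}$, so that $\hat s(\beta)=(\theta+\xi)^{\mathsf T}\hat M(\beta)(\theta+\xi)$. With $t=\beta-\beta_X$, separating the noiseless term gives

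$$\hat s(\beta)=-\hat\mu t-t^2\gamma^{\mathsf T}\hat Q(\beta)\hat W\gamma+(2\theta+\xi)^{\mathsf T}\hat M(\beta)\xi.$$

Thus $\hat s(\beta_X)$ and $\hat s'(\beta_X)+\hat\mu$ equal $(2\theta+\xi)^{\mathsf T}\hat M^{(k)}(\beta_X)\xi$ for $k=0$ and $k=1$, respectively. Removing the hat changes this expression by $O_P(\delta N\sqrt q)=o_P(N)$. Without the hat it is centered by Proposition 1, and so it is $O_P(N)$ by (5). Also $|\hat s''|\le\|\hat M''\|\,\|\theta+\xi\|^2$. Therefore

$$\hat s(\beta_X)=O_P(N),\qquad \hat s'(\beta_X)=-\hat\mu+O_P(N),\qquad \sup_{|\beta-\beta_X|\le1}|\hat s''(\beta)|\lesssim N^2.\tag{7}$$

Recall that $\mu\asymp N^2\to\infty$ and $\hat\mu/\mu\to1$. For a small constant $r>0$, (7) shows that, with probability tending to one, $\hat s'\le-\mu/2$ on $[\beta_X-r,\beta_X+r]$ and $|\hat s(\beta_X)|<\mu r/2$. Then $\hat s$ has exactly one zero $\hat\beta_1$ in this interval, and

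$$|\hat\beta_1-\beta_X|\le2|\hat s(\beta_X)|/\mu=O_P(1/N).$$

Taylor's formula and (7) now give $0=\hat s(\beta_X)-\hat\mu(\hat\beta_1-\beta_X)+O_P(1)$. ∎

### A2.3 Proofs of the Results in Section 2.3

**Proof of Theorem 1.** Proposition 2 gives the root. Put

$$h=\tilde\gamma-\gamma,\qquad b=w_1\gamma+w_2\tilde\gamma,\qquad \ell=\|b\|+|w_1|\sqrt q,$$

$$L=w_1s_1+w_2s_2=b^{\mathsf T}We+w_1\xi^{\mathsf T}M(\beta_X)\xi.$$

By Proposition 1, $\operatorname{tr}H=0$. So $L$ has the form in Lemma A1 with $A=w_1H$, and its variance is

$$\sigma^2=\mu^2w^{\mathsf T}\Psi w=\|\Sigma^{1/2}Wb\|^2+2w_1^2\operatorname{tr}H^2.\tag{8}$$

In this notation $T_n=\mu(\hat\beta_{\rm DEEM}-\beta_X)/\sigma$ and $\Delta_n=\delta\sqrt q\,\ell/\sigma$. Set $Z_n=L/\sigma$.

*The leading term.* Since $\tilde\gamma=b+w_1h$ and $\|h\|\lesssim N$, Condition A3(ii) gives $N\lesssim\|\Sigma^{1/2}W\tilde\gamma\|\lesssim\sigma+|w_1|N$. By (8) and Condition A4,

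$$\|w\|\le1+2|w_1|\lesssim\sigma/N+|w_1|\le\sigma\{N^{-1}+(\operatorname{tr}H^2)^{-1/2}\}=o_P(\sigma).\tag{9}$$

In particular $\sigma>0$ with probability tending to one. As $\|H\|\lesssim1$, we also have $\|w_1H\|/\sigma\to0$. By Lemma A1, the conditional characteristic function of $Z_n$ tends to $e^{-t^2/2}$ in probability. Bounded convergence gives the same limit unconditionally, so $Z_n\to N(0,1)$ in distribution.

*The remainder.* We have $\hat\beta_2-\beta_X=\tilde\gamma^{\mathsf T}\hat We/\tilde\gamma^{\mathsf T}\hat W\hat\gamma$. Both $\tilde\gamma^{\mathsf T}\hat We$ and $\tilde\gamma^{\mathsf T}\hat Wx$ are $O_P(N)$: remove the hat at a cost of $O_P(\delta N\sqrt q)$ and apply (5). The normalization $\mu_1=\mu_2$ says that $h^{\mathsf T}W\gamma=0$, so the denominator is

$$\hat\mu+h^{\mathsf T}(\hat W-W)\gamma+\tilde\gamma^{\mathsf T}\hat Wx=\hat\mu+O_P\{N(1+\delta\|h\|)\}=\mu\{1+o_P(1)\}.$$

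Hence $\hat\beta_2-\beta_X=O_P(1/N)$ and

$$\hat\mu(\hat\beta_2-\beta_X)=\tilde\gamma^{\mathsf T}\hat We+O_P(1+\delta\|h\|).$$

The decomposition $b=\gamma+w_2h$ is $W$-orthogonal, so $|w_2|\,\|h\|\lesssim\|b\|$. Combine the last display with Proposition 2, in which $\hat s(\beta_X)=\gamma^{\mathsf T}\hat We+\xi^{\mathsf T}\hat M(\beta_X)\xi$. This gives

$$\hat\mu(\hat\beta_{\rm DEEM}-\beta_X)=b^{\mathsf T}\hat We+w_1\xi^{\mathsf T}\hat M(\beta_X)\xi+O_P(\|w\|+\delta\|b\|).\tag{10}$$

Removing the two hats on the right costs $O_P(\delta\|b\|\sqrt q+\delta|w_1|q)=O_P(\sigma\Delta_n)$, which also absorbs the term $\delta\|b\|$. By (9), the right side of (10) is therefore $L+o_P(\sigma)+O_P(\sigma\Delta_n)$. Divide by $\sigma$ and use $\hat\mu/\mu\to1$. ∎

### A2.4 Proofs of the Results in Section 3

We keep the notation of Section A2.3.

**Proof of Proposition 3.** It suffices to show that $\ell\lesssim\sigma$. We always have $\ell\lesssim\|w\|N$. By Condition A3(ii)–(iii), both diagonal entries of $\mu^2\Psi$ are $\gtrsim N^2$. In cases (a) and (b) this gives $\sigma^2\gtrsim\|w\|^2N^2$, as required.

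In cases (c) and (d), write $\Sigma_\Gamma=\lambda\Sigma_\gamma$ with $\lambda\asymp1$. Then $D_\Gamma=\lambda D_\gamma$, and $u=(\lambda x+\beta_Xy)/(\lambda+\beta_X^2)$ is independent of $e$. Therefore

$$2\operatorname{tr}H^2=\operatorname{var}(u^{\mathsf T}We)=\lambda\operatorname{tr}\{(W\Sigma_\gamma)^2\}\ge\lambda\{\operatorname{tr}(W\Sigma_\gamma)\}^2/q\gtrsim q.$$

In case (c), $q\asymp N^2$, so (9) gives $\|w\|N\lesssim\sigma$. In case (d), (8) gives $\sigma^2\gtrsim\|b\|^2+w_1^2q$. ∎

**Proof of Theorem 2.** Take $\hat\Sigma_\gamma=D_\gamma$ and $\hat\Sigma_\Gamma=D_\Gamma$. Then $\hat D_\gamma=D_\gamma$ and $\hat D_\Gamma=D_\Gamma$ for every $V$. Let $z=b+w_1u$, so that $L=z^{\mathsf T}We$, and set

$$\hat W=W+\delta\,\frac{ze^{\mathsf T}+ez^{\mathsf T}}{\|z\|\,\|e\|}.$$

Use $\hat W=W$ if this matrix is undefined or not positive definite. By Condition A1(ii) and the lower bounds below, that event has vanishing probability. Since $\|\hat W-W\|\le2\delta$, Condition A1(iv) holds. The two leading terms in (10) add up to

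$$z^{\mathsf T}\hat We\ge L+\delta\|z\|\,\|e\|.$$

We have $E\|e\|^2\ge\operatorname{tr}\Sigma_\Gamma\gtrsim q$. Also $u=D_\Gamma(D_\Gamma+\beta_X^2D_\gamma)^{-1}x-Q(\beta_X)y$, so $E\|u\|^2\gtrsim\operatorname{tr}\Sigma_\gamma\gtrsim q$ and $E\|z\|^2\gtrsim\ell^2$. By (5), $\|e\|^2$ and $\|z\|^2$ deviate from their means by $O_P(\sqrt q)$ and $O_P(\ell^2/\sqrt q)$. Hence $\delta\|z\|\,\|e\|\gtrsim\delta\ell\sqrt q=\sigma\Delta_n$.

The remainder $\delta\|b\|$ in (10) is at most $\sigma\Delta_n/\sqrt q$. So for some constant $c>0$, with probability tending to one,

$$(\hat\mu/\mu)\,T_n\ge Z_n+c\Delta_n+o_P(1).$$

Suppose that $T_n\to N(0,1)$ in distribution. Apply the standard normal distribution function $\Phi$ to both sides and take unconditional expectations. Since $Z_n$ has the same limit as $T_n$, we obtain

$$E\{\Phi(Z_n+c\Delta_n)-\Phi(Z_n)\}\to0.$$

The integrand is nonnegative, $\Phi$ is strictly increasing and $Z_n$ is tight. Thus $\Delta_n\to0$ in probability, a contradiction. ∎

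**Verification of Example 1.** In normalized units, $N=n^{1/8}$, $R_{12}=1-N^{-2}$, $\mu_1=\mu_2=N^2$, and $W=D_\gamma=D_\Gamma=\hat D_\gamma=\hat D_\Gamma=I$.

Conditions A1 and A2 hold because $\operatorname{tr}R=q$, $1\le\|R\|\le2$, and $q$ is nonrandom and of order $\log n$. The three inequalities in Condition A3 hold with constants $1/5$, $1/10$ and $1/2$. Condition A4 holds because $2\operatorname{tr}H^2=\operatorname{var}(x^{\mathsf T}y)=\operatorname{tr}R^2\asymp q$.

Here $b=N(1,-1,0,\dots,0)^{\mathsf T}$, so (8) gives $\sigma^2=2+\tfrac14\operatorname{tr}R^2\asymp q$. Proposition 2 and the definition of $\hat\beta_2$ give

$$N^2\hat\beta_1=Ny_1+O_P(\sqrt q),\qquad N^2\hat\beta_2=N\{y_1-2(1+\delta)y_2\}+O_P(1).$$

Since $N(y_1-y_2)$ has variance $2$, averaging yields

$$T_n=-\frac{\delta N}{\sigma}\,y_2+O_P(1).$$

The variable $y_2$ is standard normal, and $\delta N/\sigma\asymp n^{1/16}/\sqrt{\log n}\to\infty$. ∎
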